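# Lower Bounds on the Number of Active Components in Dirichlet Process Mixture Input Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dirichlet process mixtures (DPM) with Gamma, Gaussian and Beta kernels are used to carry input uncertainty through a stochastic simulation. With $m$ observations, the cost of a Gibbs sweep is proportional to $m$ times the number $K_m$ of active components. This cost has been put at $O(m\log m)$ on the strength of the prior. We show that the bound fails under the posterior, and we determine the worst-case exponent, for the three priors of Xie, Li, Wu and Zhang. First, suppose that the input distribution function starts like a power at an interior point of the kernel's domain. Then approximation to accuracy $\epsilon$ requires order $\log^2(1/\epsilon)$ components, and under mild moment and regularity conditions the posterior has $K_m\ge c\log^2m$. This covers Pareto, shifted Gamma and shifted Weibull inputs. Second, we construct fixed continuous densities, within one percent of a single kernel, for which $K_m\ge m^{1/3-o(1)}$. Third, the exponent $1/3$ is optimal. For every data set satisfying a small-moment bound, the posterior mean of $K_m$ is $O(m^{1/3})$ when the dispersion parameter is fixed, and $O(m^{1/3}\log m\log\log m)$ when it has a Gamma prior.

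**Keywords:** Dirichlet process mixtures, input uncertainty, number of clusters, Gibbs sampling, mixture approximation

## 1 Introduction

The distributions that drive a simulation are usually fitted to a limited sample, and the fitting error affects every performance estimate. Xie, Li, Wu and Zhang [1] account for this error by drawing $B$ input models from a DPM posterior and simulating at each draw. The price of this flexibility depends on the number $K_m$ of *active components*, those to which at least one observation is assigned. In [1, Section 2.2] the total sampling cost is given as $O(Bm\log m)$, because a sample from a Dirichlet process has $O(\log m)$ distinct values [2, Proposition 4.8]. *That proposition describes the prior, whereas the sampler runs under the posterior.*

Most work on the posterior of $K_m$ assumes that the data come from a finite mixture. Miller and Harrison [3] prove inconsistency for the true number of components, and Ascolani et al. [4] show that a prior on the dispersion parameter can restore consistency. Ascolani [5] obtains the order $\log m$ for finite location mixtures when the dispersion parameter is large enough.

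Less is known for general data. Yang et al. [6] bound ratios of consecutive posterior probabilities of $K_m$, and ask whether it grows at the prior rate. Rajkowski [7] studies the most probable partition when the kernel variance is known. The complexity bounds of Franzolini and Gaffi [8] take the growth of $K_m$ as an input. None of these results gives the growth rate for input modeling, where the truth is not a finite mixture and each component has its own unknown scale.

Our contributions are the following.

1. We prove that a power-law endpoint inside the kernel's domain forces $K_m\ge c\log^2m$, under mild regularity conditions. The logarithmic bound therefore fails on test examples of [1]. The proof rests on an approximation lower bound whose order we show to be sharp for the Gaussian kernel.
2. For each kernel we construct a density that meets the consistency conditions of [1] and has $K_m\ge m^{1/3-o(1)}$.
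3. We prove an upper bound with the same exponent for all data satisfying a moment bound. For a fixed dispersion parameter, the worst-case order is exactly $m^{1/3}$.

Several ideas are borrowed. Counting sign changes along the heat flow appears in Kalai, Moitra and Valiant [9], and moment matching for mixtures in Ghosal and van der Vaart [10]. The $\log^2$ law parallels Newman's theorem on rational approximation [11]. Ma, Wu and Yang [12] prove approximation lower bounds when all variances are equal. The prior cost of many narrow components is familiar from contraction rate calculations [13]. Our upper bound is a Bayesian counterpart of the self-regularization of nonparametric maximum likelihood [14], with a different proof.

Section 2 states the results, Section 3 applies them to the test examples, and Section 4 concludes. The proofs are in the appendices.

## 2 Active Components under the Posterior

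### 2.1 Input Models

The DPM for the data $\mathbf X_m=(X_1,\dots,X_m)$ is
$$X_i\mid\psi_i\sim h(\cdot\mid\psi_i),\qquad \psi_i\mid G\sim G,\qquad G\sim DP(\alpha,G_0).$$
The dispersion parameter $\alpha$ is either fixed or has a Gamma prior with shape $\varsigma_1$ and rate $\varsigma_2$. Unless stated otherwise, each result holds in both cases and for each of the three models of [1]:

- **Gamma kernel** on $\mathfrak X=(0,\infty)$. The shape $V\sim\text{Exponential}(\theta)$ and the mean $u\sim\text{Inv-Gamma}(r,s)$ are independent.
- **Gaussian kernel** on $\mathfrak X=\mathbb R$. Here $u\mid\sigma^2\sim\mathcal N(u_0,\sigma^2/m_0)$ and $\sigma^2/\sigma_0^2\sim\text{Inv-Gamma}(v_0/2,1/2)$.
- **Beta kernel** on $\mathfrak X=(0,1)$. The shapes have density proportional to $e^{-\lambda_1\omega-\lambda_2\beta}\mathrm B(\omega,\beta)^{-\lambda_0}$, where $\lambda_0>0$ and $e^{-\lambda_1/\lambda_0}+e^{-\lambda_2/\lambda_0}<1$.

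The last inequality makes the Beta prior proper [15]. It excludes the values $(\lambda_0,\lambda_1,\lambda_2)=(1,0.01,0.01)$ used in the experiments of [1], which give an improper prior.

For the three kernels respectively, put
$$y(x)=|\log x|,\qquad y(x)=\tfrac12\log(1+x^2),\qquad y(x)=-\log\{x(1-x)\}.$$
Let $f_0$ be, respectively, the Gamma density with shape 3 and mean 1, the standard normal density, and the uniform density.

We write $\Pi(\cdot\mid\mathbf X_m)$ for the posterior and $K_m$ for the number of distinct $\psi_i$. When the data are i.i.d., $F^c$ and $f^c$ denote their distribution and density. Positive constants $c,C$ may change from line to line. They depend only on the prior and on quantities fixed in the statement.

### 2.2 Input Distributions with an Endpoint

**Theorem 1.** *Suppose that, for some $x_0\in\mathfrak X$ and $\kappa,p,\gamma>0$,*
$$F^c(x_0)=0,\qquad F^c(x_0+t)=\kappa t^p\{1+O(t^\gamma)\}\quad\text{as }t\downarrow0.\tag{1}$$

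*(i) For small $\epsilon$, every finite mixture of kernels whose distribution function is uniformly within $\epsilon$ of $F^c$ has at least $c\log^2(1/\epsilon)$ components. For the Gaussian kernel and the half-normal distribution, $O(\log^2(1/\epsilon))$ components suffice, even in total variation.*

*(ii) Suppose also that*
$$\int e^{\gamma y}f^c<\infty,\qquad\int (f^c)^{1+\gamma}<\infty,\qquad\int|f^c(x+t)-f^c(x)|\,dx=O(|t|^\gamma).\tag{2}$$
*Then $\Pi(K_m\ge c\log^2m\mid\mathbf X_m)\to1$ in probability.*

A component near $x_0$ must be narrow, or it would spill across the endpoint. We show that order $\log m$ such components are needed at each of order $\log m$ distances from $x_0$. The point $x_0$ must be interior, since a single Gamma kernel already has power behavior at zero.

### 2.3 A Cube-Root Lower Bound

Let $\mathcal F_0$ be the class of densities that are continuous on the closure of $\mathfrak X$ and satisfy $0.99f_0\le f^c\le1.01f_0$. The conditions that [1, Theorem 1] places on $f^c$ hold for $f_0$, and they are preserved under these bounds.

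**Theorem 2.** *(i) There is a density $f^c\in\mathcal F_0$ such that, almost surely,*
$$\Pi\big(K_m\ge m^{1/3}e^{-C\sqrt{\log m}}\mid\mathbf X_m\big)\to1 .$$

*(ii) For every sequence $\epsilon_m\to0$, there are a density $f^c\in\mathcal F_0$ and a deterministic subsequence along which $\Pi(K_m\ge\epsilon_m m^{1/3}\mid\mathbf X_m)\to1$ almost surely.*

*(iii) For each large $m$, there is a density $f^c\in\mathcal F_0$, depending on $m$, with $\mathrm E_{F^c}\Pi(K_m<cm^{1/3}\mid\mathbf X_m)\le e^{-cm}$.*

Thus a one percent departure from a single kernel can produce polynomially many components. This also limits the reading of $K_m$ as a count of latent sources of uncertainty.

### 2.4 The Matching Upper Bound

**Theorem 3.** *Fix $\gamma,M>0$. For all $m\ge3$ and all data in $\mathfrak X$ with*
$$\frac1m\sum_{i=1}^me^{\gamma y(X_i)}\le M,\tag{3}$$
*we have*
$$\mathrm E[K_m\mid\mathbf X_m]\le\begin{cases}Cm^{1/3}&\text{if $\alpha$ is fixed,}\\ Cm^{1/3}\log m\,\log\log m&\text{if $\alpha$ has a Gamma prior.}\end{cases}$$
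*Suppose further that $\alpha$ is fixed and the data are i.i.d. from a density $f^c$ in the Kullback–Leibler support of the prior, with $\int e^{\gamma y}f^c<\infty$. Then $\mathrm E[K_m\mid\mathbf X_m]=o(m^{1/3})$ almost surely.*

Take $\gamma=1/2$ and $M$ large. By Markov's inequality, (3) holds with probability at least $1/2$ throughout $\mathcal F_0$. Theorem 2(iii) then shows that the first bound is sharp up to a constant. Theorem 2(ii) shows that $o(m^{1/3})$ cannot be replaced by any specified smaller rate.

The exponent has a simple interpretation. A component of width $1/k$ costs about $k^2$ in log prior probability. Hence $k$ of them cost $k^3$, to be set against a log likelihood gain of order $m$. The main step in the upper bound is to exclude many nearly identical components, uniformly in the data.

## 3 Sampling Cost and Test Examples

Consider a Gibbs sampler whose updates preserve the posterior. Suppose that, to update a label, it evaluates every active kernel and a bounded number of auxiliary kernels. In stationarity, the expected number of these evaluations in $B$ sweeps has order $Bm\,\mathrm E[K_m\mid\mathbf X_m]$. Under (3), with $\gamma$ and $M$ as above, its worst-case order is therefore $Bm^{4/3}$ for fixed $\alpha$. With a Gamma prior on $\alpha$, it is $Bm^{4/3}$ up to logarithmic factors.

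Theorem 1 gives a cost of at least $cBm\log^2m$, with probability tending to one, for the first four test examples of [1].

| Input distribution | $x_0$ | $p$ | Kernels covered |
|---|---|---|---|
| Pareto, shape 1.1 | 1 | 1 | Gamma, Gaussian |
| Shifted Gamma, shape 0.5 | 1 | 1/2 | Gamma, Gaussian |
| Shifted Weibull, shape 0.5 | 1 | 1/2 | Gamma, Gaussian |
| Log-logistic, shape 0.5 | 0 | 1/2 | Gaussian |

Each density decreases on $(x_0,\infty)$, so the last integral in (2) equals $2F^c(x_0+|t|)$. Conditions (1) and (2) hold with $\gamma=1/4$.

## 4 Conclusions

The prior growth rate of the number of components does not determine the cost of posterior input modeling. An ordinary interior endpoint already forces $\log^2m$ components, and under a moment bound the worst-case exponent is $1/3$ for all three kernels.

Two gaps remain. We have no matching posterior upper bound for the distributions of Theorem 1. We also do not know whether a logarithmic factor is necessary when $\alpha$ is random. The results concern growth rates and cost per sweep, and they do not address mixing time.

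## A Appendix: Kernels and Partition Sums

Throughout the appendices $m$ is large, and $[m]=\{1,\dots,m\}$. Put $\xi(t)=t^te^{-t}/\Gamma(t)$. We use the standard bounds
$$\xi(t)\asymp\min(t,\sqrt t),\qquad 0<(\log\xi)'(t)<1/t,\qquad 0<(\log\Gamma)''(t)-1/t\le1/t^2.$$
With $u$ denoting the mean, each kernel has the form $h(x\mid\psi)=\rho(x)Ne^{-Vd(x,u)}$, as follows. The table also defines a function $\ell(\psi)$.

| | Gamma | Gaussian | Beta |
|---|---|---|---|
| $V$ | shape | $(1+u^2)/\sigma^2$ | $\omega+\beta$ |
| $\rho$ | $1/x$ | $1$ | $1/\{x(1-x)\}$ |
| $N$ | $\xi(V)$ | $(2\pi\sigma^2)^{-1/2}$ | $\xi(\omega)\xi(\beta)/\xi(V)$ |
| $d$ | $\frac xu-1-\log\frac xu$ | $\frac{(x-u)^2}{2(1+u^2)}$ | $u\log\frac ux+(1-u)\log\frac{1-u}{1-x}$ |
| $\ell$ | $\lvert\log u\rvert+\log_+\frac1V$ | $\frac12\log(1+u^2+\sigma^2)$ | $\log_+\frac1\omega+\log_+\frac1\beta$ |

In all cases $N\le C\sqrt V$. For the Beta kernel $N\asymp\xi(\omega\wedge\beta)$, and the prior density is proportional to $N^{\lambda_0}e^{-Ve(u)}$, where
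$$e(u)=\lambda_1u+\lambda_2(1-u)+\lambda_0\{u\log u+(1-u)\log(1-u)\}.$$
This function is bounded, and its minimum is $-\lambda_0\log(e^{-\lambda_1/\lambda_0}+e^{-\lambda_2/\lambda_0})>0$.

Define the *cost* of a kernel as $\chi=1+V+\ell$, with $1/u$ added in the Gamma case. For fixed $A$ there is a kernel $h_*$ of cost $O(\log m)$ such that
$$h_*(x)\ge m^{-C}\quad\text{whenever }y(x)\le A\log m.\tag{4}$$
Take the exponential density with mean $m^A$, the density $\mathcal N(0,m^{2A})$, or the uniform density.

We can also write $h=\rho\exp\{\eta\cdot T-\Lambda(\eta)\}$, with natural parameter $\eta=(V,V/u)$, $(\sigma^{-2},u\sigma^{-2})$ or $(\omega,\beta)$. Let $g_0$ be the density of $G_0$ in $\eta$.

**Lemma 1.** *The parameter space has a countable cover by cells $Q=\eta_Q+A_Q[-1,1]^2$ with the following properties. Here $3Q=\eta_Q+A_Q[-3,3]^2$, and $V_Q,\ell_Q,\chi_Q$ are the values of $1+V,\ell,\chi$ at $\eta_Q$.*

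*(a) The set $3Q$ lies in the parameter space, and for $z\in[-3,3]^2$,*
$$0\le b_Q(z):=\Lambda(\eta_Q+A_Qz)-\Lambda(\eta_Q)-\nabla\Lambda(\eta_Q)\cdot A_Qz\le C.$$

*(b) On $3Q$, we have $1+V\asymp V_Q$, $\chi\asymp\chi_Q$ and $|\ell-\ell_Q|\le C$.*

*(c) On $3Q$, we have $e^{-C\chi_Q}\le g_0|\det A_Q|\le Ce^{-c\chi_Q}$.*

*(d) For $v,t\ge1$, at most $C\sqrt v\,t^2$ cells satisfy $V_Q\le v$ and $\ell_Q\le t$.*

**Proof of Lemma 1.** For the Gaussian kernel, write $\tau=\sigma^{-2}$. Take centers $\tau_Q=(5/4)^j$ and $u_Q=i\tau_Q^{-1/2}$ for $i,j\in\mathbb Z$, with cells
$$Q=\{|\tau-\tau_Q|\le\tau_Q/4,\ |\tau(u-u_Q)|\le\sqrt{\tau_Q}\}.$$
The function $b_Q$ is a Kullback–Leibler divergence, so affine invariance gives (a). Parts (b) and (d) follow from $1+V\asymp1+\tau_Q+i^2$ and $\tau=(1+V)e^{-2\ell}$, summing over dyadic ranges of $V_Q$ for (d). Finally, $g_0|\det A_Q|$ lies between $c\tau^{v_0/2}e^{-CV}$ and $C\tau^{v_0/2}e^{-cV}$, which gives (c).

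For the other kernels, put $\vartheta=1+\eta_1$ (Gamma) or $\vartheta=1+\eta_1\wedge\eta_2$ (Beta). The cell with center $\eta$ is
$$\{(\eta_1(1+a),\ \eta_2(1+a+a')):\ |a|\le1/12,\ |a'|\le1/(12\sqrt\vartheta)\}.$$
Cover each rectangle $[2^i,2^{i+1}]\times[2^j,2^{j+1}]$ by $O(\sqrt\vartheta)$ such cells with centers in it. Part (b) is immediate, and summing $\sqrt\vartheta$ over rectangles gives (d).

By the bound on $(\log\Gamma)''$, the Hessian form of $\Lambda$ in the direction $(\eta_1e_1,\eta_2e_2)$ is at most $e_1^2+e_2^2+\vartheta(e_1-e_2)^2$. This gives (a). Since $|\det A_Q|\asymp\eta_1\eta_2/\sqrt\vartheta$, the product $g_0|\det A_Q|$ has order
$$V\vartheta^{-1/2}u^{-r}e^{-\theta V-s/u}\qquad\text{or}\qquad\omega\beta\,\vartheta^{-1/2}N^{\lambda_0}e^{-Ve(u)}.$$
Both expressions satisfy (c). $\square$

For $S\subset[m]$ and a set $D$ of parameters, define
$$Z_k(S,D)=\sum_{\{S_1,\dots,S_k\}}\ \prod_{j=1}^k(|S_j|-1)!\int_D\prod_{i\in S_j}h(X_i\mid\psi)\,G_0(d\psi).$$
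The sum is over partitions of $S$ into $k$ blocks, and $Z_0(\emptyset,D)=1$. We omit $D$ when it is the whole space. Let $(\alpha)_m$ denote the rising factorial. By [16], the marginal density of the data is
$$\bar f_m=\sum_kv_m(k)Z_k([m]),\qquad v_m(k)=\mathrm E_{\rm prior}\frac{\alpha^k}{(\alpha)_m}\ge\frac{e^{-C(k+\log m)}}{m!}.$$

**Lemma 2.** *Let $g$ be a mixture of $J$ kernels of cost at most $\chi^*$. For all data and all $S$ with $|S|=n\ge1$,*
$$n!\prod_{i\in S}g(X_i)\le e^{CJ(\chi^*+\log m)}\sum_{j=1}^JZ_j(S).$$
*In particular, $\bar f_m\ge e^{-CJ(\chi^*+\log m)}\prod_{i=1}^mg(X_i)$.*

**Proof of Lemma 2.** Let $\eta\in Q$ be the parameter of a component. By Lemma 1(a) and convexity, the average of $\Lambda$ over $\eta+A_Q[-1/m,1/m]^2$ is at most $\Lambda(\eta)+C/m$. Jensen's inequality on this box and Lemma 1(c) give, for any $S'\subset[m]$,
$$\prod_{i\in S'}h(X_i\mid\eta)\le e^{C\chi^*}m^2\int\prod_{i\in S'}h(X_i\mid\psi)\,G_0(d\psi).\tag{5}$$

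Now expand $\prod_Sg(X_i)$ over labelings of $S$ by components. Suppose that label $j$ has weight $w_j$ and is used $n_j$ times. A multinomial probability is at most one, so
$$n!\prod_jw_j^{n_j}\le\prod_jn_j!\le m^J\prod_{n_j>0}(n_j-1)!.$$
Each partition arises from at most $J^{J\wedge m}\le m^J$ labelings. Applying (5) to every block completes the proof. $\square$

Let $\mathbb P$ be the joint law of parameters and data under the model. Bayes' formula gives the standard inequality
$$\mathrm E_{F^c}\Big[\Pi(E\mid\mathbf X_m)\,\mathbf 1\Big\{\bar f_m\ge e^{-R}\prod_if^c(X_i)\Big\}\Big]\le e^R\,\mathbb P(E)\tag{6}$$
for any event $E$ concerning parameters and data, as in the argument of [17].

Let $\mathbb F_m$ be the empirical distribution, and let $P_\psi$ have density $m^{-1}\sum_ih(\cdot\mid\psi_i)$. The mixture $P_\psi$ has $K_m$ components. Under $\mathbb P$, given the $\psi_i$, the observations are independent and $\mathbb F_m$ has mean $P_\psi$.

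## B Appendix: Approximation at an Endpoint

Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density and $\Phi$ the standard normal distribution function.

**Lemma 3.** *Let $f$ be a positive combination of $k$ Gaussian densities with standard deviations less than $\bar\sigma$. For every finite measure $\nu\ge0$, the function $f-\phi_{\bar\sigma}*\nu$ has at most $2k$ sign changes.*

**Proof of Lemma 3.** Run the heat flow from $-\nu$ up to variance $\bar\sigma^2$. For each term $w\phi_\sigma(\cdot-u)$ of $f$, insert an atom of mass $w$ at $u$ at time $\bar\sigma^2-\sigma^2$. The final function is $f-\phi_{\bar\sigma}*\nu$. Each insertion adds at most two sign changes, and Gaussian convolution never increases the number of sign changes of a finite signed measure [18]. $\square$

**Lemma 4.** *Fix $p>0$. Let $P$ be a positive combination of $K$ Gaussian laws such that*
$$|P((a,b])-(b_+^p-a_+^p)|\le e^{-L}\qquad(-1\le a<b\le1).\tag{7}$$
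*Then $K\ge cL^2$ for large $L$.*

**Proof of Lemma 4.** We may assume $K\le L^2$. Let $A_0$ be a large absolute constant, and put $\bar\sigma=2A_0/\sqrt L$. Fix $\delta\le1/(4A_0)$ with $\delta^p\ge e^{-L/4}$. Call a term $w\mathcal N(u,\sigma^2)$ *relevant* if it gives mass more than $e^{-L/2}$ to $[\delta,2\delta]$.

*Step 1: a relevant term has $\delta/4<u<A_0\delta$ and $\sigma<\bar\sigma\delta$.* Put $H(x)=w\Phi((x-u)/\sigma)$. The masses that the term gives to the intervals $[j-1,j]$ form a log-concave sequence. Its mass on $[-1,0]$ is at most $e^{-L}$, and its mass on $[0,1]$ exceeds $e^{-L/2}$. Hence $H(0)\le2e^{-L}$ and $H(1)\le2$. Since $w>e^{-L/2}$, it follows that $u/\sigma\ge\sqrt{L/2}$.

For $x\le u$, Mills' ratio gives $(\log H)'(x)\asymp\sigma^{-1}\{1+(u-x)/\sigma\}$. This varies by a bounded factor on $[0,(u\wedge1)/2]$. If $u\wedge1\ge A_0\delta$, we would therefore have
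$$H(2\delta)\le H(0)^{3/4}H(1)^{1/4}\le2e^{-3L/4},$$
contrary to relevance. Thus $u<A_0\delta$, which gives $\sigma<\bar\sigma\delta$ and $w\le4$. If $u\le\delta/4$, the mass above $\delta$ would be at most $4\Phi(-3\sqrt{L/2})<e^{-L/2}$, again a contradiction.

*Step 2: there are at least $cL$ relevant terms.* Let $k$ be their number. Keep only these terms, and divide lengths by $\delta$ and masses by $\delta^p$. The resulting density $f$ satisfies
$$\Big|\int_a^b\{f(x)-px^{p-1}\}\,dx\Big|\le e^{-L/5}\qquad(1\le a<b\le2).\tag{8}$$
We construct a comparison function that oscillates around $px^{p-1}$.

Let $\mathcal T$ be the Taylor polynomial of $px^{p-1}$ at $3/2$, of degree $\lfloor c_1L\rfloor$. Its $j$-th coefficient is $O(1.4^{-j})$. With $Z,Z'$ independent standard normal variables, put $\mathcal T^*(x)=\mathrm E\,\mathcal T(x+\mathrm i\bar\sigma Z)$. This is a real polynomial, and $\phi_{\bar\sigma}*\mathcal T^*=\mathcal T$. For small $c_1$ and $j\le c_1L$,
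$$\big\|(1+\bar\sigma|Z|+\bar\sigma|Z'|)^j\big\|_2\le2e^{2j^2\bar\sigma^2}\le2(1.2)^j .$$
Hence $\|\mathcal T^*(x+\bar\sigma Z')\|_2\le C$ for $x\in[1,2]$. By dominated convergence, $\mathcal T^*(x)\to px^{p-1}$ uniformly on $[1/2,5/2]$ as $L\to\infty$. In particular $\mathcal T^*\ge a_0$ there, for a constant $a_0>0$.

Let $\nu$ have the nonnegative density $\{\mathcal T^*(x)+a_0\cos\zeta x\}\mathbf 1_{[1/2,5/2]}(x)$. We bound the effect of this truncation by the Cauchy–Schwarz inequality, and the Taylor remainder by a geometric series. For some $c_2\in(0,1/5)$, this gives
$$\phi_{\bar\sigma}*\nu(x)=px^{p-1}+a_0e^{-\zeta^2\bar\sigma^2/2}\cos\zeta x+O(e^{-c_2L})$$
uniformly in $x\in[1,2]$ and $\zeta$.

Take $\zeta=c_3L$ with $2A_0^2c_3^2<c_2$. By (8), the integrals of $f-\phi_{\bar\sigma}*\nu$ between consecutive zeros of $\cos\zeta x$ in $[1,2]$ alternate in sign. Lemma 3 gives $2k\ge\zeta/\pi-3$.

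*Step 3: summation over scales.* Apply Step 2 with $\delta=(4A_0)^{-j}$ for $1\le j\le cL$. The intervals $(\delta/4,A_0\delta)$ are disjoint, so by Step 1 no term is counted twice. $\square$

**Proof of Theorem 1(i).** Let $P$ be a mixture within $\epsilon$ of $F^c$. We may assume that it has at most $\log^2(1/\epsilon)$ components. Put $\delta_0=\epsilon^{1/(2p)}$. Map the window $[x_0-\delta_0,x_0+\delta_0]$ onto $[-1,1]$, and divide masses by $\kappa\delta_0^p$. By (1), condition (7) holds with error $\epsilon^c$. For the Gaussian kernel, Lemma 4 now applies.

For the Gamma and Beta kernels, near $x_0$ we have
$$|(\log h)'''|\le C(1+V),\qquad(\log h)''\le C-cV.$$
If $V\le\delta_0^{-5/2}$, replace $\log h$ by its quadratic Taylor polynomial at $x_0$ minus $C(x-x_0)^2$. The component becomes a multiple of a Gaussian density, and it changes by a factor $1+O(\delta_0^{1/2})$ on the window.

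If $V>\delta_0^{-5/2}$, strong log-concavity bounds the variance of the component, conditioned on the window, by $C/V$. Half of its mass there lies in an interval of rescaled length $C\delta_0^{1/4}$. By (7), its rescaled mass is at most $\epsilon^c$, and we delete it. After these changes (7) still holds with error a positive power of $\epsilon$, so Lemma 4 gives the lower bound.

For sharpness, put $k(x)=e^{-L(x-1)^2/2}$ and
$$w(t)=k(e^t)-k(-e^t)=2e^{-L/2}\exp(-Le^{2t}/2)\sinh(Le^t).$$
On the real line $w\ge0$ and $I=\int w\asymp L^{-1/2}$. The function $w$ is entire, decays at both ends of the strip $|\mathrm{Im}\,t|\le\pi/8$, and has absolute integral at most $e^{CL}$ along each horizontal line in it. The trapezoidal rule with step $\tau$ therefore has error $O(e^{CL-\pi^2/(4\tau)})$ [19]. With $\tau=c/L$, we get $\tau\sum_{j\in\mathbb Z}w(t+j\tau)=I+O(e^{-L})$ for all real $t$.

Let $S(x)=\tau\sum_{|j|\le2L/\tau}k(xe^{j\tau})$. Since $k\le e^{-L/2}$ on $(-\infty,0]$, the following hold up to errors $O(e^{-L/3})$: $S=0$ on $(-\infty,0]$, $S=I$ on $[e^{-L},e^L]$, and $S\le I$ everywhere. Thus $2\phi_1S/I$ is within $O(e^{-L/4})$ of the half-normal density in $L^1$. It is a positive combination of $O(L^2)$ Gaussian densities, and normalizing it completes the proof. $\square$

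**Proof of Theorem 1(ii).** Let $\epsilon=m^{-a}$, with $a\in(0,1)$ chosen below, and let $\sigma=\epsilon^{2+1/\gamma}$. Condition $F^c$ on $\{e^{\gamma y}\le1/\epsilon\}$, round it to a grid of mesh $\epsilon\sigma$ in that interval, and convolve with $\phi_\sigma$. By (2), the resulting Gaussian mixture is within $C\epsilon$ of $f^c$ in $L^1$.

For the Gamma and Beta models, replace each $\mathcal N(x',\sigma^2)$ by the kernel with mode $x'$ and $(\log h)''(x')=-\sigma^{-2}$. On $|x-x'|\le\sigma\epsilon^{-1/3}$ we have $|(\log h)'''|\le C\sigma^{-2}\epsilon^{-1/\gamma}$, so $\log h$ is within $C\epsilon$ of its quadratic Taylor polynomial. Log-concavity makes the mass outside this interval $O(\epsilon)$. The replacement therefore costs $O(\epsilon)$ in $L^1$.

Finally, give weight $\epsilon$ to the kernel $h_*$ of (4), with $A=2/\gamma$. We obtain a mixture $g$ of at most $\epsilon^{-C}$ kernels, of cost at most $\epsilon^{-C}$, with $\|f^c-g\|_1\le C\epsilon$.

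With probability tending to one, all observations satisfy $e^{\gamma y(X_i)}\le m^2$ and $f^c(X_i)^\gamma\le m^2$. In that case $\log(f^c/g)(X_i)\le M_1:=C\log m$. The inequality $\log_+t\wedge M_1\le(1+M_1)(1-1/t)_+$ gives
$$\mathrm E_{F^c}\{\log_+(f^c/g)\wedge M_1\}\le C\epsilon\log m.$$
By Markov's inequality and Lemma 2, with probability tending to one,
$$\log\frac{\prod_if^c(X_i)}{\bar f_m}\le m^{1-a}\log^2m+m^{Ca}\le m^{1-a/2},$$
provided that $a$ is small.

Hoeffding's inequality at the $j/m$ quantiles of $P_\psi$ gives
$$\mathbb P\big(\|\mathbb F_m-P_\psi\|_\infty>m^{-a/4}+1/m\big)\le2me^{-2m^{1-a/2}},$$
where the norm is the Kolmogorov distance. The same bound holds for $\|\mathbb F_m-F^c\|_\infty$ under $F^c$. By (6), the posterior probability that $\|P_\psi-F^c\|_\infty\le4m^{-a/4}$ tends to one in probability. Part (i) now applies to $P_\psi$. $\square$

## C Appendix: Densities with Many Active Components

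**Proof of Theorem 2.** Split $[1/4,1/2]$ into $2k$ equal intervals $I_1,\dots,I_{2k}$, and put
$$\Delta_k(P)=\sum_l(-1)^lP(I_l),\qquad\|P-P'\|_k=\sum_l|P(I_l)-P'(I_l)|.$$

*Step 1: few components cannot oscillate.* Every kernel is monotone on each side of some point. An alternating sum of a nonnegative monotone sequence is bounded by its largest term. Hence $|\Delta_k(H)|\le3\max_lH(I_l)$ for any kernel law $H$. For a mixture $P$ of $K$ kernels, it follows that $|\Delta_k(P)|\le3P(U)$, where $U$ is a union of at most $K$ of the intervals. If $P'$ has density at most $2f_0$, then
$$|\Delta_k(P')|\le4\|P-P'\|_k+CK/k.\tag{9}$$

*Step 2: construction.* Let $f_{[k]}$ be the equal mixture of $k$ kernels with $V=A_1k^2$ and means at the midpoints of $I_2,I_4,\dots,I_{2k}$. Each kernel has variance at most $2/V$. For a large constant $A_1$, Chebyshev's inequality gives $\Delta_k(f_{[k]})\ge1/2$.

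For $u\in[1/4,1/2]$, the table in Appendix A shows that $\log(\rho/f_0)\le C(1+d)$ and $d\ge c\{(x-u)^2\wedge1\}$. Each component is therefore at most $Ckf_0(x)\exp[-ck^2\{(x-u)^2\wedge1\}]$. Summing over the grid of means gives $f_{[k]}\le Cf_0$, uniformly in $k$.

Let $1/a$ be a large integer. Take integers $k_0=1$ and $k_j\ge a^{-j-1}k_{j-1}$, and define
$$f^c=f_0+\sum_{j\ge1}a^j(f_{[k_j]}-f_0).$$
The series converges uniformly, and $f^c\in\mathcal F_0$ for small $a$. In Steps 2 and 3, constants do not depend on $a$ or on the $k_j$.

Let $f_j$ be the $j$-th partial sum. It is a mixture of at most $2k_j$ kernels of cost at most $Ck_j^2$, and $|f^c-f_j|\le Ca^{j+1}f_0$. By (9) with $P=P'$, both $|\Delta_{k_j}(f_{j-1})|$ and $|\Delta_{k_j}(f_0)|$ are at most $Ca^{j+1}$. For small $a$, therefore,
$$\Delta_{k_j}(f^c)\ge a^j/2-Ca^{j+1}\ge a^j/4.\tag{10}$$

*Step 3: the posterior reproduces the oscillation.* Let $m\ge n_j:=\lceil2a^{-2j-2}k_j^3\rceil$, and put $\varrho=a^{2j+2}m$. Since $\log n_j\le k_j^2$, we have $k_j(k_j^2+\log m)\le\varrho$. Also,
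$$\mathrm E_{F^c}\prod_i\frac{f^c}{f_j}(X_i)=\Big(1+\int\frac{(f^c-f_j)^2}{f_j}\Big)^m\le e^{C\varrho}.$$
Markov's inequality and Lemma 2 give $\bar f_m\ge e^{-C_1\varrho}\prod_if^c(X_i)$ with probability at least $1-e^{-\varrho}$.

Apply Hoeffding's inequality to each of the $4^{k_j}$ choices of signs. For small $a$,
$$\mathbb P\big(\|\mathbb F_m-P_\psi\|_{k_j}>a^j/64\big)\le4^{k_j}e^{-c\varrho/a^2}\le e^{-(C_1+1)\varrho}.$$
The same bound holds for $\|\mathbb F_m-F^c\|_{k_j}$ under $F^c$. When neither distance exceeds $a^j/64$, (9) and (10) force $K_m\ge ca^jk_j$. Thus (6) gives
$$\mathrm E_{F^c}\Pi(K_m<ca^jk_j\mid\mathbf X_m)\le3e^{-\varrho}\le3m^{-2}\qquad(m\ge n_j).\tag{11}$$

*Step 4: choice of the frequencies.* Fix $a$. For (i), take $k_j=a^{-j-1}k_{j-1}$, so that $\log k_j\asymp j^2$. If $n_j\le m<n_{j+1}$, then $m\le e^{Cj}k_j^3$ and $j\le C\sqrt{\log m}$. Hence $ca^jk_j\ge m^{1/3}e^{-C\sqrt{\log m}}$.

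For (ii), note that $a^jk_j/n_j^{1/3}$ has a positive lower bound that does not depend on $k_j$. Choose the $k_j$ successively so large that $ca^jk_j\ge\epsilon_{n_j}n_j^{1/3}$. In both parts, the summability of (11) gives almost sure convergence.

For (iii), use (11) with $j=1$ and $k_1=\lfloor(a^4m/2)^{1/3}\rfloor$. $\square$

## D Appendix: The Upper Bound

The next lemma replaces all components in a region by a few others, whatever the data.

**Lemma 5.** *Let $D$ be a Borel set covered by $n_0$ cells with $\chi_Q\le\chi^*$. For an integer $q\ge1$, put $J=n_0(q^2+5)$. For all data, $t>0$, $k\ge0$ and $1\le n\le m$,*
$$\sum_{|S|=n}Z_k(S^c,D^c)\sum_jt^jZ_j(S,D)\le\frac{(tG_0(D))_n}{n!}\,e^{C2^{-q}n+CJ(\chi^*+\log m)}\sum_{j=1}^JZ_{k+j}([m]).$$

**Proof of Lemma 5.** Write $f_G=\int h\,dG$. On a cell,
$$h(x\mid\eta_Q+A_Qz)=h(x\mid\eta_Q)\,e^{z\cdot w(x)-b_Q(z)},\qquad w=A_Q^\top\{T-\nabla\Lambda(\eta_Q)\}.$$
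Let $G$ be a probability measure on $Q$. By Carathéodory's theorem, some probability measure $G'$ on $Q$ with at most $q^2+1$ atoms gives the same integrals to all functions $z_1^iz_2^je^{-b_Q(z)}$ with $i+j<q$.

For $z\in[-1,1]^2$, the terms of degree at least $q$ in the series for $e^{z\cdot w}$ have absolute sum at most
$$2^{-q}e^{2|z\cdot w|}\le2^{-q}\sum_{z'\in\{\pm2\}^2}e^{z'\cdot w}.$$
By Lemma 1(a), it follows that, at every point of $\mathfrak X$,
$$f_G\le f_{G'}+C2^{-q}\sum_{z'\in\{\pm2\}^2}h(\cdot\mid\eta_Q+A_Qz').$$
Summing over cells, every $G$ on $D$ satisfies $f_G\le(1+C2^{-q})g$, where $g$ is a mixture of $J$ kernels of cost at most $C\chi^*$.

By [16], $\sum_jt^jZ_j(S,D)=(tG_0(D))_n\,\mathrm E\prod_{i\in S}f_G(X_i)$, where $G$ is a Dirichlet process with base measure $tG_0|_D$. Bound each product using the domination above and Lemma 2. It remains to note that
$$\sum_SZ_k(S^c,D^c)Z_j(S)\le m^jZ_{k+j}([m]).$$
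Indeed, given the combined partition, $S$ is determined by a choice of $j$ blocks. $\square$

**Lemma 6.** *Given the partition and the data, a block of size $n$ has $\mathrm E\,V\le Cn$. Under (3), there is an event $\mathcal E$ of posterior probability at least $1-C/m$ on which $|\log\alpha|\le C\log m$ and, for every $i$:*

*(a) $V(\psi_i)\le m^2$ and $\ell(\psi_i)\le C\log m$;*

*(b) if $V(\psi_i)\ge m^{1/20}$, then $\ell(\psi_i)\le C\{1+y(X_i)\}$.*

**Proof of Lemma 6.** For fixed $u$, the function $N/V^2$ is nonincreasing in $V$. The prior density of $V$ given $u$ is $V^Ce^{-cV}$ times a nonincreasing function, with $c,C$ independent of $u$. The posterior of $V$ in a block of size $n$ is therefore stochastically smaller than $\text{Gamma}(Cn,c)$. This gives both bounds on $V$.

If $\alpha$ is random, its density given $K_m$ is proportional to
$$\alpha^{\varsigma_1+K_m-2}e^{-\varsigma_2\alpha}\prod_{i=1}^{m-1}(1+\alpha/i)^{-1}.$$
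By monotone likelihood ratios, it lies stochastically between $\text{Gamma}(\varsigma_1,\varsigma_2+1+\log m)$ and $\text{Gamma}(\varsigma_1+m,\varsigma_2)$. This gives the bound on $\alpha$.

Condition (3) implies $y(X_i)\le C\log m$. By (4) and (5), $\int h(X_i\mid\psi)\,dG_0\ge m^{-C}$. Given $\alpha$ and the other parameters, the law of $\psi_i$ is proportional to
$$h(X_i\mid\psi)\Big(\alpha G_0+\sum_{j\ne i}\delta_{\psi_j}\Big)(d\psi).$$
The conditional probability that $h(X_i\mid\psi_i)<t$ is thus at most $(1+m/\alpha)m^Ct$. With posterior probability $1-O(1/m)$, we have $h(X_i\mid\psi_i)\ge m^{-C}$ for all $i$. Since $\rho(X_i)\le m^C$ and $N\le Cm$, this implies
$$N\ge m^{-C},\qquad Vd(X_i,u)\le C\log m.$$

The first inequality completes (a), except for the bound on $|\log u|$ in the Gamma case. There, given $V$ and a block $S$, the variable $1/u$ is Gamma distributed with shape $r+|S|V\in[r,m^C]$ and rate $s+V\sum_SX_i\in[s,m^C]$. Hence $|\log u|\le C\log m$ with probability at least $1-m^{-2}$.

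If $V\ge m^{1/20}$, the second inequality gives $d(X_i,u)\le m^{-1/30}$. We check (b) for each kernel.

- For the Gamma kernel, $X_i/u\in[1/2,2]$.
- For the Gaussian kernel, $|X_i-u|\le\frac12\sqrt{1+u^2}$ and $\sigma^2\le1+u^2$.
- For the Beta kernel, either $\ell=0$ or $u\wedge(1-u)\le m^{-1/20}$. In the latter case $d\ge2(X_i-u)^2$ gives $y(X_i)\ge c\log m$, and (a) applies. $\square$

**Proof of Theorem 3.** Expectations are posterior expectations unless marked otherwise. Partition the parameter space into Borel sets $D_Q\subset Q$, and call $Q$ occupied if $D_Q$ contains an active parameter. For a set $D$, let $K_D$ and $m_D$ count the active components and the observations whose parameters lie in $D$.

On $\mathcal E$, only cells with $V_Q\le Cm^2$ and $\ell_Q\le C\log m$ are occupied. We consider only these cells, of which there are at most $m^2$. Since $K_m\le m$, events of probability $O(1/m)$ contribute $O(1)$ to $\mathrm EK_m$.

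Multiplying Lemma 5 by $\alpha^k$ and summing over $k$ gives, for $|\log\alpha|\le C\log m$,
$$\mathrm E\big[(t/\alpha)^{K_D}\mathbf 1\{m_D=n\}\mid\alpha\big]\le\frac{(tG_0(D))_n}{n!}\,e^{C2^{-q}n+CJ(\chi^*+\log m)}.\tag{12}$$

*Step 1: a single cell with $\chi_Q\ge m^{1/10}$.* We may assume $G_0(D_Q)>0$. In (12), take $D=D_Q$, $t=1/G_0(D)$ and $q=\lceil\log_2(2+n/\chi_Q)\rceil$. The leading fraction equals one, and $t/\alpha\ge e^{c\chi_Q}$ by Lemma 1(c). Hence
$$\mathrm E\big[e^{c\chi_QK_D}\mathbf 1\{m_D=n\}\mid\alpha\big]\le e^{Cq^2\chi_Q}.$$
Use Markov's inequality and a union bound over $n$ and $Q$. Outside an event of probability $O(1/m)$, all these cells satisfy
$$K_{D_Q}\le C\log^2(2+m_{D_Q}/\chi_Q)\le C\{1+(m_{D_Q}/V_Q)^{1/4}\}.\tag{13}$$

*Step 2: summation over these cells.* By Lemma 1(d), those with $V_Q<m^{1/10}$ contribute at most $Cm^{1/20}\log^4m$ components.

For an integer $l\ge1$, consider the occupied cells with $V_Q\ge m^{1/10}$ and $l-1\le\ell_Q<l$. Let $W_l$ be the sum of their $V_Q$. On $\mathcal E$, all their observations have $y(X_i)\ge cl-C$. Whether a block has this last property depends only on the partition. The first assertion of Lemma 6 and (3) therefore give
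$$\mathrm E[W_l\mathbf 1_{\mathcal E}]\le C\,\#\{i:y(X_i)\ge cl-C\}\le Cme^{-cl}.\tag{14}$$

For dyadic $v$, the number $n_v$ of these cells with $v\le V_Q<2v$ satisfies
$$n_v\le\min(Cl^2\sqrt v,\ W_l/v).$$
By (13) and Hölder's inequality, they contain at most $C\{n_v+n_v^{3/4}(m/v)^{1/4}\}$ components. Use the first bound on $n_v$ for $v\le W_l^{2/3}$, and the second otherwise. The sums over $v$ are geometric, so the expected total is at most
$$Cm^{1/3}\sum_{l\ge1}l^2\,\mathrm E\big[\{(W_l/m)^{1/3}+(W_l/m)^{1/12}\}\mathbf 1_{\mathcal E}\big]+O(1).\tag{15}$$
By Jensen's inequality and (14), the $l$-th term of the series is at most $Cl^2e^{-cl}$. Thus (15) is $O(m^{1/3})$.

*Step 3: the remaining cells.* Let $D$ be the union of the $D_Q$ with $\chi_Q<m^{1/10}$. We have shown that $\mathrm EK_{D^c}\le Cm^{1/3}$. Now $n_0\le Cm^{1/20}\log^2m$. With $q=\lceil\log_2m\rceil$, the exponential factors in Lemma 5 and (12) are at most $e^{m^{1/5}}$.

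If $\alpha$ is fixed, take $t=e\alpha$ in (12) and sum over $n$. This gives $\mathrm Ee^{K_D}\le e^{2m^{1/5}}$, so $\mathrm EK_D\le2m^{1/5}$. The first bound follows.

If $\alpha$ is random, put $H=1+\log m$ and $\lambda=1+\varsigma_2/(2H)$, and take $t=\lambda\alpha$. We have
$$\frac{(\lambda\alpha)_n}{(\alpha)_n}\le\lambda e^{\varsigma_2\alpha/2},\qquad\frac{(\alpha)_n}{(\alpha)_m}\le\frac{(n-1)!}{(m-1)!},\qquad(\alpha)_m\le\alpha(m-1)!\,e^{\alpha H}.$$
For $1\le j\le J$, these inequalities give
$$\mathrm E_{\rm prior}\frac{\alpha^k(\lambda\alpha)_n}{(\alpha)_m\,n!}\le\frac{C^{k+1}\Gamma(k+\varsigma_1)}{(m-1)!}\le(C\log m)^{k+J+C}\,v_m(k+j).$$
Multiply Lemma 5 by $\alpha^k/(\alpha)_m$, integrate over the prior of $\alpha$, and divide by $\bar f_m$. We obtain
$$\mathrm E\big[\lambda^{K_D}\mathbf 1\{K_{D^c}=k,\ m_D=n\}\big]\le e^{m^{1/5}}(C\log m)^{k+J+C}.$$
Summing over $k$ and $n$ yields $\mathrm E[\lambda^{K_D}(C\log m)^{-K_{D^c}}]\le e^{2m^{1/5}}$. By Jensen's inequality,
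$$(\log\lambda)\,\mathrm EK_D\le2m^{1/5}+\log(C\log m)\,\mathrm EK_{D^c}.$$
Since $\log\lambda\asymp1/\log m$, the second bound follows.

*Step 4: a fixed density.* Let $W$ be the sum of $V$ over the active components, so that $W_l\le CW$ and $\mathrm EW\le Cm$. For small $c$, the integral $M_0=\int e^{cV}dG_0$ is finite. With $\alpha$ fixed,
$$\mathrm E_{\rm prior}\,e^{cW}=(M_0\alpha)_m/(\alpha)_m\le m^C.$$
Kullback–Leibler support implies that, for each $\epsilon>0$, almost surely $\bar f_m\ge e^{-\epsilon m}\prod_if^c(X_i)$ for all large $m$ [17]. By (6) and the Borel–Cantelli lemma, $\Pi(W>\delta m\mid\mathbf X_m)\to0$ almost surely for every $\delta>0$.

The strong law gives (3), with a suitable $M$, for all large $m$. The bound $\mathrm EW\le Cm$ makes the fractional powers in (15) uniformly integrable, so each term of that series tends to zero. By dominated convergence, (15) is $o(m^{1/3})$. All other contributions are $O(m^{1/5})$. $\square$
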